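# DeltaProduct Revisited: Simpler State-Tracking Proofs via Decay and Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaProduct is a linear recurrent neural network (linear RNN) that takes $n_h$ delta-rule steps per token. Siems et al. proved that it solves every finite group word problem in four layers, or three if $n_h\ge2$, and that its gated variant recognizes every regular language. Their argument stacks a clock, a buffer and an accumulator, verifies an explicit readout, repeats this construction with gates, and invokes the Krohn–Rhodes theorem. We give a shorter proof of both results from two elementary lemmas. Padding the input with identities replaces the readout calculation, and one simulation then covers both groups and regular languages, without gates. A decaying scalar can also replace the buffer. It needs no clock, so if this scalar may be rounded, the depth for groups drops to three layers, or two if $n_h\ge2$.

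## 1 Introduction

Linear RNNs can be trained in parallel because their state updates are affine. The form of these updates limits which systems they can track. One step of DeltaNet can exchange two coordinates of its state [2], and DeltaProduct [1] takes $n_h$ such steps per token. A permutation of $n$ objects may need $n-1$ exchanges, so the input can arrive faster than a layer can apply it.

Siems et al. [1, Theorems 1 and 2] showed that extra layers overcome this mismatch. Much of their proof is spent recovering the current answer from a state that lags behind the input. It also depends on earlier constructions for modular addition and for cascades, and on the Krohn–Rhodes theorem.

We reprove both theorems at full strength, in the same model and without importing these results. The proof makes three simplifications:

- **No readout formula.** On identity inputs, a lagging state catches up. It therefore already determines the answer together with the recent tokens, and the recurrence needs checking only at block boundaries.
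- **One simulation for both theorems.** Resets are handled by the same lemma as permutations. A short classical induction then gives every $n$-state automaton in $4(n-1)$ ungated layers.
- **Memory without addressing.** One decaying scalar holds the recent tokens. If it may be rounded, a whole layer disappears.

## 2 Background

**DeltaProduct.** We need only vector-valued states. A *delta step* is a map

$$
\mathbf h\mapsto(\mathbf I-\beta\mathbf k\mathbf k^\top)\mathbf h+\beta v\,\mathbf k,
\qquad \|\mathbf k\|=1,\quad \beta\in[0,2],\quad v\in\mathbb R .
$$

The following are delta steps:

- the identity, with $\beta=0$;
- any reflection, with $\beta=2$ and $v=0$, including the *swap* of coordinates $i$ and $j$, with $\mathbf k=(\mathbf e_i-\mathbf e_j)/\sqrt2$;
- the *write* of $v$ into coordinate $i$, with $\beta=1$ and $\mathbf k=\mathbf e_i$.

An *update* is a composition of $n_h$ delta steps. At each position, each head of a layer applies an update selected by the layer's current input. A decoder then maps the new states and that input to the layer's output. Gated DeltaProduct also multiplies the old state by a gate in $[0,1]$, so it contains DeltaProduct as the case where all gates equal $1$.

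**State-Tracking and Word Problems.** The word problem of a finite group asks for $x_t\cdots x_1$ at each position of an input $x_1,x_2,\dots$. Every finite group embeds in some symmetric group $S_n$, so it suffices to treat $S_n$.

**Finite Precision.** We call a model *exact* if, with no rounding, its computations involve only finitely many values over all inputs. This is the convention of [1, 2]. A model with *one rounded scalar* meets the same requirement, except that one scalar state is rounded to the nearest multiple of $1/4$ after each update.

## 3 Related Work

**State-Tracking.** Peng et al. [3] introduced the idea of factoring the product of a block of tokens and applying the factors during the next block. Siems et al. [1], the closest work to ours, adapted it to DeltaProduct using the counting construction of Grazzi et al. [2, Theorem 6]. The same clock, buffer and accumulator underlie the later results of Merrill et al. [4, Theorem 11] and of Complex KDA [5, Theorem 5]. Those two works reach all regular languages at constant depth by allowing $\beta>2$, which lies outside our model. We keep the delayed factorization, the clock made of two reflections and, for exact models, the cyclic buffer. None of these ideas is new here.

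**Automata and Memory.** The induction we use for regular languages is the elementary part of classical cascade theory [7, 8], and we prove it in full. Our padding argument is in the spirit of Nerode [9]: equal states have equal futures. Petty et al. [10] already avoid gates for aperiodic monoids, using the Krohn–Rhodes theorem [6]. Storing symbols as digits of a recurrent state is familiar from Siegelmann and Sontag [11], and appears for the delta rule in [12, Appendix B.5]. We are not aware of its earlier use to remove the buffer layer.

## 4 State-Tracking Capabilities of (Gated) DeltaProduct

The two theorems below contain Theorems 1 and 2 of [1]. We omit $n=1$, where the output is constant. Complete proofs are in Appendix A.

**Theorem 1.** *Let $n\ge2$ and $m=\lceil(n-1)/n_h\rceil$. An exact DeltaProduct model solves the word problem of $S_n$ with (i) one layer if $n_h\ge n-1$, (ii) 3 layers if $n_h\ge2$, and (iii) 4 layers if $n_h=1$. With one rounded scalar, 2 layers suffice in (ii) and 3 in (iii). In (ii) and (iii), the second-to-last decoder computes a lookup table with $2m\,(n!)^{2m}$ entries, indexed by the position modulo $2m$ and the last $2m$ tokens.*

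**Theorem 2.** *Let $n_h\ge1$. A language accepted by a deterministic automaton with $n\ge2$ states is recognized by an exact DeltaProduct model with at most $4(n-1)$ layers, or $3(n-1)$ if $n_h\ge2$. The same therefore holds for Gated DeltaProduct.*

For Theorem 1, the lower layers supply a window of recent tokens, and the last layer runs one block behind the input. If only identities arrived from now on, that layer would catch up, using updates determined by the present window. Its state and the window thus determine the answer. For Theorem 2, we use the same mechanism to track a state that the automaton is *not* in. Deleting that state leaves a problem with $n-1$ states.

**Comparison to the original proof.** Table 1 lists what changes.

| Step | Siems et al. [1] | This paper |
|---|---|---|
| Counting with $n_h=1$ | Imported modular-addition theorem | One formula |
| Recent tokens | Buffer in a layer above the clock | Scalar beside the clock, or the buffer if rounding is forbidden |
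| Readout | Explicit correction product, verified by unrolling | Padding with identities |
| Resets | Gates and a second block construction | The lemma used for permutations |
| General automata | Krohn–Rhodes and an imported cascade construction | Induction on the number of states |

*Table 1: Ingredients of the two proofs.*

## 5 Conclusion and Future Work

Both state-tracking theorems for DeltaProduct follow from one lemma that stores a window and one that simulates with a delay. **Limitation.** For exact models, our proof of Theorem 1 shortens the verification but keeps the known arrangement of layers. Only the version with a rounded scalar saves a layer. As in [1], decoders can be very large, and the clock and accumulator are not claimed to tolerate numerical error. **Future Work.** It would be useful to know whether the extra layer is necessary for exact models.

# Supplementary Material

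Appendix A.1 fixes the assumptions, A.2 proves Theorem 1 and the two lemmas, and A.3 proves Theorem 2.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf e_i$ for the $i$-th standard basis vector. Set $\kappa=1$ if $n_h\ge2$ and $\kappa=2$ if $n_h=1$.

## A Expressivity of DeltaProduct

### A.1 Assumptions

We use the assumptions of [1]. Keys, values, step sizes and decoders are arbitrary continuous functions of their arguments, so they can be prescribed freely on finite sets. A layer may have several heads, and it receives the current token and the outputs of all earlier layers. Initial states may be chosen freely with rank at most $n_h$, a condition that vectors always meet.

A sequence with values in a finite set is *available* if, at every position $t\ge1$, its $t$-th term is a fixed function of the token and the outputs of the layers built so far. Any pointwise function of available sequences is available, and can be computed by the last decoder. A new layer may select its updates by any such function.

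### A.2 Group Word Problems

For a sequence $a_1,a_2,\dots$ in a finite set $A$, fix a padding symbol in $A$ as the value of $a_s$ for all $s\le0$. The *$d$-window* of the sequence is

$$
W_t=(t\bmod d;\ a_t,\dots,a_{t-d+1}).
$$

**Proof of Theorem 1.** Let $S_n$ act on $\mathbb R^n$ by permutation matrices, and let $V$ be the orbit of $\mathbf u_0=(1,\dots,n)^\top$. The vector $\mathbf u_t=x_t\cdots x_1\mathbf u_0$ determines $x_t\cdots x_1$. Every permutation is a product of at most $n-1$ swaps.

**(i).** Each $x_t$ is a single update, so one layer holds $\mathbf u_t$ as its state.

**(ii) and (iii).** Lemma 1 supplies the $2m$-window of the input, padded with identities, in $\kappa+1$ exact layers, or in $\kappa$ layers with one rounded scalar. Since $n-1\le mn_h$, Lemma 2 supplies $\mathbf u_t$ in one more layer. All that this last layer needs from below is a function of the window, which is a table with $2m\,(n!)^{2m}$ entries. $\square$

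**Lemma 1 (Window).** *The $d$-window of an available sequence can be made available with $\kappa+1$ further exact layers, or with $\kappa$ further layers and one rounded scalar.*

*Proof.* **Position.** Identify $\mathbb R^2$ with $\mathbb C$, let $\omega=e^{2\pi\mathrm i/d}$, and start a head at $c_0=1$. The maps $c\mapsto\bar c$ and $c\mapsto\omega\bar c$ are reflections. If $n_h\ge2$, apply both in this order at each position, which gives $c_t=\omega^t$. If $n_h=1$, a first layer computes $(-1)^t$ by reflecting a scalar. The second layer then applies the first reflection at odd $t$ and the second at even $t$, which gives

$$
c_{2j}=\omega^j,\qquad c_{2j+1}=\omega^{-j}.
$$

In both cases, $t\bmod d$ is available after $\kappa$ layers.

**Tokens, exactly.** Number the symbols $0,\dots,b-1$, giving the padding symbol the number $0$. One more layer starts at $\mathbf 0\in\mathbb R^d$, with coordinates indexed modulo $d$, and writes $a_t$ into coordinate $t$. For $0\le i<d$, coordinate $t-i$ then holds $a_{t-i}$. All states so far take finitely many values, which proves the first claim.

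**Tokens, with rounding.** Omit that layer. Put $K=4b$, and add to the first of the $\kappa$ layers a scalar head

$$
r_0=0,\qquad r_t=r_{t-1}/K+K^{d-1}a_t+\varepsilon_t .
$$

This is the delta step with $\mathbf k=1$, $\beta=1-1/K$ and $v=K^{d-1}a_t/\beta$, followed by a rounding error $|\varepsilon_t|\le1/8$. Let $N_t=\sum_{i=0}^{d-1}a_{t-i}K^{d-1-i}$, the integer whose base-$K$ digits are the last $d$ symbols. Then $r_0=N_0$ and

$$
r_t-N_t=\frac{(r_{t-1}-N_{t-1})+a_{t-d}}{K}+\varepsilon_t .
$$

By induction, $|r_t-N_t|\le b/K+1/8=3/8$. The closed intervals of radius $3/8$ around the integers are disjoint, so a continuous decoder recovers $N_t$ and its digits. Finally, $r_t$ is a bounded multiple of $1/4$, so it takes finitely many values. $\square$

**Remark.** The estimate holds for any errors of size at most $1/8$, including zero. The scalar head therefore also works on any finer grid, and in real arithmetic.

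**Lemma 2 (Delayed simulation).** *Let $V\subset\mathbb R^n$ be finite and let $m\ge1$. Let $\mathcal M$ be a set of maps $V\to V$ that contains the identity and is closed under composition. Suppose each member agrees on $V$ with a composition of at most $mn_h$ delta steps. Fix $\mathbf u_0\in V$, and let $\mathbf u_t=g_t(\mathbf u_{t-1})$ with $g_t\in\mathcal M$. If the $2m$-window $W_t$ of $(g_t)$, padded with identities, is available, then one further exact layer makes both $\mathbf u_{t-1}$ and $\mathbf u_t$ available.*

*Proof.* For each $g\in\mathcal M$, fix updates $\sigma_1(g),\dots,\sigma_m(g)$ which, applied in this order, agree with $g$ on $V$. Start at $\mathbf h_0=\mathbf u_0$. At position $t=\ell m+j$, where $1\le j\le m$, apply the update

$$
\sigma_j\bigl(g_{\ell m}\circ\dots\circ g_{(\ell-1)m+1}\bigr).
$$

The indices lie between $t-2m+1$ and $t-1$. Hence this update is a function of $W_t$ and does not depend on $g_t$. Each block applies the product of the preceding block, so for every sequence in $\mathcal M$,

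$$
\mathbf h_{(\ell+1)m}=\mathbf u_{\ell m}\qquad(\ell\ge0).\tag{1}
$$

Every state is thus fewer than $m$ updates away from a point of $V$. Only finitely many updates are used, so the layer is exact.

Now fix $t$, and let $s$ be $t-1$ or $t$. Consider the same recurrence with all of $g_{s+1},g_{s+2},\dots$ replaced by the identity. This leaves $\mathbf h_t$ unchanged. All later windows, and hence all later updates, are now determined by $W_t$. Let $T$ be the first multiple of $m$ with $T\ge t+m$, so that $T-t$ is also determined by $W_t$. By (1), the modified recurrence has state $\mathbf u_s$ at time $T$. Therefore $\mathbf u_{t-1}$ and $\mathbf u_t$ are fixed functions of $(\mathbf h_t,W_t)$, and we take these functions as the decoder. $\square$

### A.3 Regular Languages

**Proof of Theorem 2.** We prove the following claim by induction on $n$.

> If maps $f_t:[n]\to[n]$ are available and $q_0\in[n]$ is fixed, then the run $q_t=f_t(q_{t-1})$ can be made available with $(\kappa+2)(n-1)$ further exact layers.

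For $n=1$ the run is constant. Let $n\ge2$. If $f_t$ is bijective, put $g_t=f_t$. Otherwise, let $g_t$ be the constant map to the least element outside the image of $f_t$. Choose $z_0\ne q_0$ and set $z_t=g_t(z_{t-1})$. In both cases,

$$
f_t\bigl([n]\setminus\{z_{t-1}\}\bigr)\subseteq[n]\setminus\{z_t\}.\tag{2}
$$

Identify $[n]$ with $V=\{\mathbf e_1,\dots,\mathbf e_n\}$. The permutations and constant maps of $V$ together are closed under composition. A permutation takes at most $n-1$ swaps, and a constant map takes $n$ writes. Lemmas 1 and 2, with $m=\lceil n/n_h\rceil$, therefore make $z_{t-1}$ and $z_t$ available in $\kappa+2$ exact layers.

Let $\iota_z:[n-1]\to[n]\setminus\{z\}$ be the increasing bijection. By (2), the maps

$$
f'_t=\iota_{z_t}^{-1}\circ f_t\circ\iota_{z_{t-1}}:[n-1]\to[n-1]
$$

are well defined, and they are available. By the induction hypothesis, $(\kappa+2)(n-2)$ more layers supply their run $q'_t$ from $q'_0=\iota_{z_0}^{-1}(q_0)$. Since $q_t=\iota_{z_t}(q'_t)$, the claim follows.

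To recognize the language, let $q_0$ be the automaton's initial state and $f_t$ its transition on the $t$-th token, and output whether $q_t$ is accepting. A beginning-of-sequence token acting as the identity covers the empty word. $\square$
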